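# Causal Graph Pruning with a Finite-State Confounder Across Tiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiered knowledge allows a causal effect to be identified from a small part of the causal graph, provided that no hidden confounder acts on two tiers. We allow a hidden variable with $k$ states to act on every tier. Suppose that mechanisms are uniformly positive and that each tier has parents in at most $d$ earlier tiers. We prove that two such models with the same observational distribution agree, up to a factor $e^{\varepsilon}$, on every query that is identifiable in their common pruned graph and whose treatments avoid a set of exceptional tiers. This set depends on the two models, but its size is bounded independently of the number $T$ of tiers. Queries may have any number of treatments and outcomes, and no separation, genericity or stationarity is assumed. The bound is polynomial in $k/\varepsilon$ for sparse moral graphs and of tower type in general. Without a bound on $d$, a square-root law holds instead. If each tier is treated independently with probability $s/T$, the minimax total variation error for the interventional distribution of a uniformly positive model has order $\min\{1,\sqrt{s(s+\log k)/T}\}$ for $s\ge1$ and $k\ge2$.

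## 1 Introduction

A causal effect describes how outcomes respond when treatments are set by intervention. It is identifiable when the causal graph and the observational distribution determine it (Pearl, 2009). Complete identification algorithms are available (Tian & Pearl, 2003; Huang & Valtorta, 2006; Shpitser & Pearl, 2006), but they take the whole graph as input.

Chen and Barker showed that much of this input can be discarded when the variables come in ordered tiers. It is enough to keep the edges into the tiers that lie between the first treatment and the last outcome. Their result requires every hidden confounder to stay inside one tier, and they leave confounding across tiers open.

The requirement is strong. Their classroom example has one tier per week, with a student's effort affecting that week's quiz score. Now add an unrecorded student type that influences effort and scores in every week. The usual criterion then declares the effect of effort on score unidentifiable in every week. Restricting the type to $k$ values does not restore identifiability, since the type might act on just the week in question.

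Our main contribution is to show that the damage is nevertheless confined. Suppose that the confounder has $k$ states, mechanisms are uniformly positive, and each tier has boundedly many parent tiers. Take any model of this kind that reproduces the observational distribution exactly. Apply the pruned-graph formula within each of its hidden classes and average the results. **Outside a set of treatment tiers whose size does not grow with the graph, this answers every query identifiable in the pruned graph to small relative error.** In the classroom, all but boundedly many weeks may be treated at once, however long the course runs. The fitted classes need not be the true ones.

We also determine what happens without the bound on parent tiers. For a fixed $k\ge2$ and uniformly positive mechanisms, the joint effect of treating $o(\sqrt T)$ random tiers can still be recovered with vanishing error. In the worst case, the effect of treating order $\sqrt T$ tiers cannot.

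Section 2 fixes definitions. Section 3 states these results and discusses their tightness. Section 4 presents the structure theorem behind the first of them, and Section 5 concludes. The proofs are in the Appendix.

## 2 Technical Preliminaries

Each observed variable has finitely many states, and at least two. Bold letters denote sets of variables and their instantiations. Logarithms are natural, and TV is total variation distance.

### 2.1 Tiered Graphs and Cross-Tier Confounders

The observed variables $\mathbf V$ are partitioned into tiers $\mathbf V^1,\dots,\mathbf V^T$. An acyclic directed mixed graph is *tiered* if every edge between two tiers is directed from the earlier to the later one (Andrews et al., 2020). Bidirected edges within a tier are unrestricted. We write $\Gamma(\mathbf X)$ for the set of tiers that meet $\mathbf X$.

**Definition 2.1.** A *$k$-class model* over a tiered graph $G$ consists of at most $k$ structural causal models $M^u$ with graph $G$, together with positive probabilities $\pi_u$ summing to one. Its observational and interventional distributions are
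$$\Pr=\sum_u\pi_u\Pr{}^u,\qquad \Pr{}_{\mathbf x}=\sum_u\pi_u\Pr{}^u_{\mathbf x}.$$
The *mechanism* of tier $t$ in class $u$ is $K^u_t(\mathbf v^t\mid\mathbf v^{<t})=\Pr^u(\mathbf v^t\mid\mathbf v^{<t})$. The model is *$\eta$-positive* if all these probabilities are at least $\eta$.

The class $U$ is thus a hidden parent of every variable. The definition covers any model whose cross-tier confounders have at most $k$ joint states. Note that $\eta$-positivity limits each tier to $1/\eta$ joint states.

The *parent tiers* of $t$ are the earlier tiers with an edge into it. The mechanism $K^u_t$ depends on the past only through them. The *in-degree* of $G$ is the largest number of parent tiers of any tier.

The *moral graph* joins two tiers if one is a parent tier of the other, or if both are parent tiers of a third. For an integer $\Delta\ge1$, a graph is *$\Delta$-sparse* if every set of $n$ vertices spans at most $\Delta n$ edges. For example, a time series with lag $L$, preceded by $c$ context tiers that may affect everything, has an $(L+c)$-sparse moral graph.

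### 2.2 Identification in Pruned Graphs

The *pruned graph* of a query $\Pr_{\mathbf X}(\mathbf Y)$ keeps the edges whose later endpoint lies in a tier $t$ with $\min\Gamma(\mathbf X)\le t\le\max\Gamma(\mathbf Y)$. Chen and Barker prove that a query is identifiable in a tiered graph iff it is identifiable in its pruned graph. We will use their formula in the following weighting form.

**Lemma 2.2.** *Let $\Pr_{\mathbf X}(\mathbf Y)$ be identifiable in its pruned graph, and fix $\mathbf x$. For each $t\in\Gamma(\mathbf X)$ there is a weight $w_t(K,\mathbf v^t)\ge0$, defined for positive distributions $K$ on the states of tier $t$. It is determined by the query, $\mathbf x$ and the pruned graph, and it has these properties.*

*(a) $\sum_{\mathbf v^t}K(\mathbf v^t)w_t(K,\mathbf v^t)=1$, and $w_t$ vanishes exactly when $\mathbf v^t$ disagrees with $\mathbf x$.*

*(b) There is $\Lambda=\Lambda(\eta)\ge1$ such that, if $K,K'\ge\eta$ and $\mathbf v^t$ agrees with $\mathbf x$, then $|\log w_t(K,\mathbf v^t)-\log w_t(K',\mathbf v^t)|\le\Lambda\|K-K'\|_\infty$.*

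*(c) In every $\eta$-positive $k$-class model with this pruned graph,*
$$\Pr{}_{\mathbf x}(\mathbf y)=\sum_{\mathbf v\text{ agreeing with }\mathbf y}\ \sum_u\pi_u\Pr{}^u(\mathbf v)\prod_{t\in\Gamma(\mathbf X)}w_t\big(K^u_t(\cdot\mid\mathbf v^{<t}),\mathbf v^t\big).\tag{1}$$

## 3 Graph Pruning Under Cross-Tier Confounding

Jahn et al. (2025) allow bidirected edges across the steps of a periodic graph and bound the window needed to decide identifiability. Their confounders have unrestricted state spaces, so one that acts everywhere simply yields a negative answer.

With finitely many states, the usual strategy is to identify the mixture first. Allman et al. (2009) obtain generic identifiability from Kruskal's (1977) theorem, and Saha et al. (2026) build on such results to estimate causal effects. Closest to our work, Gordon et al. (2023) recover mixtures of Bayesian networks with bounded in- and out-degree when the classes are suitably separated. Kausik et al. (2024) evaluate policies in stationary mixtures of Markov decision processes under mixing and separation assumptions.

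Our results differ in two ways. First, they apply to all models with the stated positivity and degree bounds, including those whose mixture is not identifiable. Second, they allow unbounded out-degree, further confounders within tiers, and unknown edges outside the pruned graph. Unlike the algorithmic work above, they concern population distributions only.

### 3.1 Graphs with Bounded In-Degree

Consider two models over the same variables and tiers, possibly with different graphs. Call a query *shared* if its pruned graph is the same in both and it is identifiable in that pruned graph.

**Theorem 3.1.** *For all $k,d,\eta$ there are numbers $N=N(k,d,\eta)$ and $b=b(d,\eta)$, independent of $T$, with the following property. Let $M$ and $M'$ be $\eta$-positive $k$-class models whose graphs have in-degree at most $d$, and suppose that $\Pr(\mathbf V)=\Pr'(\mathbf V)$.*

*(i) Every shared query satisfies $\big|\log\Pr_{\mathbf x}(\mathbf y)-\log\Pr'_{\mathbf x}(\mathbf y)\big|\le bN$ for all $\mathbf x,\mathbf y$.*

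*(ii) For each $\varepsilon\in(0,1)$ there is a set $J$ of at most $(N/\varepsilon)^b$ tiers such that every shared query with $\Gamma(\mathbf X)\cap J=\emptyset$ satisfies*
$$e^{-\varepsilon}\le\frac{\Pr_{\mathbf x}(\mathbf y)}{\Pr'_{\mathbf x}(\mathbf y)}\le e^{\varepsilon}\qquad\text{for all }\mathbf x,\mathbf y.$$

*If both moral graphs are $\Delta$-sparse, one may take $N=16k^4(d+1)^3(8\Delta+1)$. In general, $N$ is at most a tower of exponentials of height $O(d+1)$ in $k/\eta$.*

Take $M$ to be the truth and $M'$ to be any exact fit. One set $J$ then serves all shared queries, and errors do not accumulate as treatments are added. Because the error is relative, the theorem also covers rare outcomes. It covers a conditional effect $\Pr_{\mathbf x}(\mathbf y\mid\mathbf z)$, with doubled logarithmic bounds, whenever $\Pr_{\mathbf X}(\mathbf Y,\mathbf Z)$ is shared.

The set $J$ depends on both models and need not be recoverable from data. Still, for fixed $k,d,\eta,\varepsilon$, a uniformly random set of $o(T)$ treatment tiers misses it with probability tending to one.

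Wang and Blei (2019) proposed removing confounding with a fitted latent variable model, and D'Amour (2019) showed that equally good fits can imply different effects. In our setting, Theorem 3.1 bounds the extent of that disagreement. The next result shows that some disagreement is unavoidable.

**Proposition 3.2.** *Let $\eta\le1/16$. The hypotheses of Theorem 3.1 allow each of the following, with both models having the same graph.*

*(a) With $k=2$, $d=1$ and any $T$, the models disagree on the effect of every tier $t<T$ on the last tier.*

*(b) With $d=0$, any $k\ge2$ and $T$ large enough, $J$ must contain at least $\lfloor k/2\rfloor$ tiers whenever $\varepsilon\le1/5$.*

Thus $\varepsilon$ cannot be zero, and the polynomial dependence on $k$ in the sparse case cannot be made sublinear.

### 3.2 Graphs with Unbounded In-Degree

Now let $G$ be any tiered graph. For each tier, fix a treatment $\mathbf X^t=\mathbf x^t$ whose effect on all other variables is identifiable in $G$. For a set $S$ of tiers, let $\Pr_S$ be the distribution of $\mathbf V$ when the treatments in $S$ are applied together. Ignoring $U$ gives the estimate
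$$\widehat{\Pr}_S(\mathbf v)=\Pr(\mathbf v)\prod_{t\in S}w_t\big(\Pr(\cdot\mid\mathbf v^{<t}),\mathbf v^t\big).$$
Put $\gamma(s)=\min\{1,\sqrt{s(s+\log k)/T}\}$.

**Theorem 3.3.** *Let $k\ge2$ and $1\le s\le T$, and let $S$ contain each tier independently with probability $s/T$.*

*(i) Every $\eta$-positive $k$-class model satisfies $\mathbb E_S\,\mathrm{TV}(\Pr_S,\widehat{\Pr}_S)\le C(\eta)\,\gamma(s)$.*

*(ii) There are two $1/16$-positive $k$-class models, with the same graph, treatments and observational distribution, such that $\mathrm{TV}(\Pr_A,\Pr'_A)\ge c\,\gamma(|A|)$ for every set $A$ of tiers. In particular, $\mathbb E_S\,\mathrm{TV}(\Pr_S,\Pr'_S)\ge c'\gamma(s)$. Here $c,c'>0$ are absolute constants.*

For fixed $\eta\le1/16$, ignoring the confounder is therefore minimax optimal up to a constant factor. The minimax error vanishes exactly when $s=o(\min\{\sqrt T,\,T/\log k\})$. Since (ii) holds for every set $A$, the in-degree bound in Theorem 3.1 cannot be dropped.

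The upper bound combines the chain rule for mutual information, used as in Sharan et al. (2018), with the idea from covert communication that $o(\sqrt T)$ random changes are undetectable (Bash et al., 2013). The lower bound exploits a predictor that mistakes interventions for evidence, a failure described by Ortega et al. (2021).

## 4 The Structure of Observationally Equivalent Models

Regard each tier as one coordinate. With in-degree $d$, each $\log\Pr^u$ is a sum of functions of at most $d+1$ coordinates. The equation $\Pr=\Pr'$ is then a linear relation among exponentials of such sums. We describe all relations of this kind.

A sum $\sum_jc_je^{f_j}$ *cancels formally* if, after grouping the terms whose exponents differ by constants, each group adds up to zero.

**Theorem 4.1.** *Let $f_1,\dots,f_m$ be real functions on a finite product of sets of size at most $q$. Suppose that each is a sum of functions of at most $r$ coordinates, and that $\sum_jc_je^{f_j}$ vanishes identically. Then there is a decision tree on the coordinates, of depth bounded in terms of $m,r,q$ alone, at each leaf of which the restricted sum cancels formally.*

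*The bound is a tower of height $O(r)$ in $m+q$. If all the summands of the $f_j$ depend on cliques of one $\Delta$-sparse graph, depth $m^4r^3(4\Delta+1)$ suffices.*

For example, let $x$ be a $0/1$ coordinate and let $g$ be a sum of many other coordinates. The identity $e^{xg}+e^{(1-x)g}=1+e^{g}$ cancels formally once $x$ is read. It corresponds to relabeling the hidden classes according to an observed variable.

The case $r=1$ concerns product tensors, where Lovitz and Petrov (2023) give sharp bounds. The case $d=0$ of Theorem 3.1 can be deduced from their work. Applied to $(e^f-1)(e^f-e)=0$, Theorem 4.1 recovers the qualitative form of the theorem that Boolean functions of bounded degree depend on boundedly many variables (Nisan & Szegedy, 1994).

Formal cancellation says that certain classes have proportional likelihoods at a leaf. Their mechanisms may still differ in every tier, as in Proposition 3.2(a). The second step is to show that these differences are summable and concentrated.

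**Proposition 4.2.** *Under the hypotheses of Theorem 3.1, and with $N$ and $b$ as described there, put*
$$\delta^{ij}_t(\mathbf v)=\big\|\log K^i_t(\cdot\mid\mathbf v^{<t})-\log K^j_t(\cdot\mid\mathbf v^{<t})\big\|_\infty$$
*for classes $i,j$ of either model. For each $\mathbf v$, the classes of both models can be partitioned into groups so that the following hold.*

*(a) Each group has the same total mass $\sum_i\pi_i\Pr^i(\mathbf v)$ in $M$ as in $M'$.*

*(b) $\sum_t\delta^{ij}_t(\mathbf v)\le bN$ whenever $i,j$ are in one group.*

*(c) For each $\varepsilon\in(0,1)$ there is a set $J$ of at most $(N/\varepsilon)^b$ tiers, independent of $\mathbf v$, such that $\sum_{t\notin J}\delta^{ij}_t(\mathbf v)\le\varepsilon$ whenever $i,j$ are in one group.*

## 5 Conclusion

For uniformly positive models of bounded in-degree, graph pruning survives a finite-state confounder across all tiers. The cost is a small relative error and boundedly many exceptional treatment tiers. Without the degree bound, the worst-case threshold for random simultaneous treatments drops to order $\sqrt T$ for fixed $k$. We do not know whether the tower bound in Theorem 3.1 can be made polynomial in $k$ for all graphs of bounded in-degree. Our proof also requires an exact fit, so efficient fitting and finite-sample versions remain open.

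## References

Allman, E., Matias, C., and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*.

Andrews, B., Spirtes, P., and Cooper, G. (2020). On the completeness of causal discovery in the presence of latent confounding with tiered background knowledge. *AISTATS*.

Bash, B., Goeckel, D., and Towsley, D. (2013). Limits of reliable communication with low probability of detection on AWGN channels. *IEEE JSAC*.

Bergelson, V. (1987). Weakly mixing PET. *Ergodic Theory and Dynamical Systems*.

Borel, É. (1897). Sur les zéros des fonctions entières. *Acta Mathematica*.

Buhrman, H. and de Wolf, R. (2002). Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*.

Chen, Y. and Barker, J. E. Query-specific causal graph pruning under tiered knowledge.

D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. *AISTATS*.

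Gordon, S., Mazaheri, B., Rabani, Y., and Schulman, L. (2023). Causal inference despite limited global confounding via mixture models. *CLeaR*. arXiv:2112.11602.

Huang, Y. and Valtorta, M. (2006). Identifiability in causal Bayesian networks: a sound and complete algorithm. *AAAI*.

Jahn, E., Karnik, K., and Schulman, L. (2025). Causal identification in time series models. *CLeaR*. arXiv:2504.20172.

Kausik, C., Lu, Y., Tan, K., Makar, M., Wang, Y., and Tewari, A. (2024). Offline policy evaluation and optimization under confounding. *AISTATS*. arXiv:2211.16583.

Kontorovich, A. (2025). On the tensorization of the variational distance. *Electronic Communications in Probability*.

Kruskal, J. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*.

Lovitz, B. and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*.

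Monien, B. (1985). How to find long paths efficiently. *Annals of Discrete Mathematics*.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*.

Ortega, P. et al. (2021). Shaking the foundations: delusions in sequence models for interaction and control. arXiv:2110.10819.

Pearl, J. (2009). *Causality*, 2nd edition. Cambridge University Press.

Saha, A., Bates, S., and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Sharan, V., Kakade, S., Liang, P., and Valiant, G. (2018). Prediction with a short memory. *STOC*.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Tian, J. and Pearl, J. (2003). On the identification of causal effects. UCLA Technical Report R-290-L.

Wang, Y. and Blei, D. (2019). The blessings of multiple causes. *JASA*.

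## A Proofs

### A.1 Proof of Lemma 2.2

Work within one class. Write $Q[\mathbf C]=\Pr_{\mathbf v\setminus\mathbf c}(\mathbf c)$, and let $\mathbf D$ be the set of ancestors of $\mathbf Y$, including $\mathbf Y$, after $\mathbf X$ is deleted. A c-component is a connected component under bidirected edges. We use three standard facts (Tian & Pearl, 2003; Huang & Valtorta, 2006).

1. $\Pr_{\mathbf x}(\mathbf y)=\sum_{\mathbf d\setminus\mathbf y}Q[\mathbf D]$. Each $Q[\mathbf C]$ depends only on $\mathbf C$ and its parents, and factorizes over the c-components of $G[\mathbf C]$.
2. If $\mathbf A$ is ancestral in $G[\mathbf C]$, then $Q[\mathbf A]=\sum_{\mathbf c\setminus\mathbf a}Q[\mathbf C]$. If $\mathbf A$ is a c-component of $G[\mathbf C]$, then $Q[\mathbf A]$ is a product of ratios of partial sums of $Q[\mathbf C]$ over variables in $\mathbf C$.
3. The query is identifiable iff every c-component of $G[\mathbf D]$ can be reached by these two operations from the c-component of $G$ containing it.

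Let $\mathbf D^t=\mathbf D\cap\mathbf V^t$. For a treatment tier, either $\mathbf D^t$ is empty because $t$ follows all outcomes, or the pruned graph determines both $\mathbf D^t$ and $G[\mathbf V^t]$.

All c-components lie within tiers, and $Q[\mathbf V^t]=K_t$. Facts 1–3 therefore express $Q[\mathbf D^t]$, for each fixed past, by sums, products and quotients of the entries of $K_t(\cdot\mid\mathbf v^{<t})$. In this expression, set the treatments to $\mathbf x$ and all other free variables outside $\mathbf D^t$ to fixed states. This gives a positive smooth function $\psi(K,\mathbf d^t)$ of an arbitrary positive distribution $K$. We take $\psi=1$ if $\mathbf D^t$ is empty.

Let $\Phi(K)$ be the distribution on tier $t$ that is proportional to $\psi(K,\mathbf d^t)$ on states agreeing with $\mathbf x$ and is zero elsewhere. Put $w_t=\Phi(K)/K$. Then (a) is immediate.

Fix one expression for each in-tier graph, state space, treatment and set $\mathbf D^t$. With at most $1/\eta$ joint states there are finitely many of these. Each nonzero weight has a smooth logarithm on the compact convex set $\{K\ge\eta\}$, which gives (b).

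For (c), generate the tiers in order, using $\Phi(K_t)$ in treatment tiers and $K_t$ elsewhere. In each tier, the conditional law of $\mathbf D^t$ is $Q[\mathbf D^t]$. This holds by construction in a treatment tier. Elsewhere it holds because $\mathbf D^t$ is ancestral in $G[\mathbf V^t]$. This law depends on the past only through $\mathbf D\cup\mathbf X$, so $\mathbf D$ has law $\prod_tQ[\mathbf D^t]=Q[\mathbf D]$. Apply fact 1 and average over classes. ∎

### A.2 Proof of Theorem 4.1

The elimination below is modeled on Borel's (1897) treatment of exponential identities and on Bergelson's (1987) induction over polynomial families. Lowering the degree by reading top monomials is an idea of Nisan and Smolensky (see Buhrman & de Wolf, 2002).

**Setup.** Give each coordinate a base state $0$. The monomials $\prod_{t\in B}1[x_t=s_t]$ with all $s_t\ne0$ form a basis of the functions. Such a monomial has *support* $B$ and degree $|B|$. A *top set* of a nonconstant function is the support of one of its monomials of largest degree. We repeatedly use the following observation.

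> (∗) Suppose $\deg f\le r$ with $r\ge1$, and fix the coordinates in a set $I$. The restriction has degree at most $r$. Its degree-$r$ part consists of the degree-$r$ terms of $f$ that avoid $I$, whatever values were assigned.

A sum has *type* $(r,n,m)$ if it has at most $m$ terms, and its exponents have degree at most $r$ and at most $n$ distinct degree-$r$ parts. It is *$R$-regular* if every nonconstant difference of exponents has $R$ pairwise disjoint top sets. Fixing coordinates preserves both type and formal cancellation.

**Claim.** *For each type there is $R=R(r,n,m)$ such that every $R$-regular, identically vanishing sum of that type cancels formally.*

**From the claim to a tree.** Suppose the claim holds for a type, and take any vanishing sum of that type. If it is not $R$-regular, choose an offending difference and a maximal family of its disjoint top sets. Read their at most $rR$ coordinates. These meet every top set, so by (∗) the degree of that difference drops on every branch. No difference gains degree. After at most $m^2r$ rounds the sum is regular, and hence cancels formally. The tree has depth at most $m^2r^2R$.

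**Proof of the claim.** We use lexicographic induction on $(r,n)$, for all $m$ at once. The case $r=0$ is trivial. If $n=1$, multiplying by $e^{-f_1}$ preserves differences and gives type $(r-1,m,m)$.

Let $r\ge1$ and $n\ge2$. Let $N'$ be the tree depth for type $(r,n-1,m^2)$, and choose
$$R>\max\{R(r,n-1,m),\ r+q^{2r}N'\}.$$
Take an $R$-regular vanishing sum $\theta$. Combine terms whose exponents differ by constants, and discard zero terms. Suppose for a contradiction that some terms remain. By induction, they have exactly $n$ distinct degree-$r$ parts $p_1,\dots,p_n$. Split $\theta=\theta_1+\dots+\theta_n$ accordingly.

Let $B$ be the support of a monomial of $p_1-p_2$. A superscript $a$ will denote restriction to an assignment $a$ of $B$. For any two assignments $a,a'$,
$$0=\theta_1^a\theta^{a'}-\theta_1^{a'}\theta^a=\sum_{h=2}^n\big(\theta_1^a\theta_h^{a'}-\theta_1^{a'}\theta_h^a\big).\tag{2}$$
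When expanded, the right side has at most $m^2$ terms. In its $h$-th summand, every exponent has degree-$r$ part $p_1+p_h$ with the monomials meeting $B$ removed. It therefore has type $(r,n-1,m^2)$.

For each pair $(a,a')$ in turn, follow one branch of the tree supplied by induction. This fixes a set $I$ of at most $q^{2r}N'$ coordinates outside $B$, after which all the sums (2) cancel formally. Keep these coordinates fixed from now on.

Since $R>|B\cup I|$, every difference of two distinct exponents of $\theta$ retains a top monomial avoiding $B\cup I$. In particular, the parts $p_h$ remain distinct. Terms with different $h$ cannot cancel each other, so
$$\theta_1^a\theta_2^{a'}-\theta_1^{a'}\theta_2^a\quad\text{cancels formally for all }a,a'.\tag{3}$$

List the nonconstant monomials in the remaining coordinates by decreasing degree, breaking ties arbitrarily. Compare functions modulo constants lexicographically by their coefficients in this list. This is a total order compatible with addition.

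By (∗), the comparison between $f_i^a$ and $f_j^a$ is strict for $i\ne j$ and does not depend on $a$. Hence $\theta_1$ has an exponent $f$ that is strictly largest for every $a$, and $\theta_2$ has such an exponent $g$. The strictly largest exponents in the two products in (3) are $f^a+g^{a'}$ and $f^{a'}+g^a$. These two terms have opposite coefficients, and formal cancellation forces them to cancel each other. Thus
$$(g-f)^a=(g-f)^{a'}\qquad\text{for all }a,a'.$$
So $g-f$, with $I$ fixed, does not depend on the coordinates in $B$. But by (∗) it contains a monomial with support $B$. This contradiction proves the claim.

Each step in $n$ squares the bound on the number of terms and multiplies $R$ by a factor polynomial in $m$, $r$ and $q^r$. Lowering the degree by one takes at most $m$ such steps, and so replaces $m$ by at most $m^{2^m}$. This gives the tower bound.

**The sparse case.** Here we prove the claim with $R=m^2r(4\Delta+1)$. All monomial supports are cliques, and they remain so under restriction. Combine terms as before, and suppose that a term with $c_1\ne0$ remains.

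For each other term $j$, choose $B_j$ uniformly and independently among $R$ disjoint top sets of $f_j-f_1$. Two of these collections share at most $rR$ vertices and together span at most $2\Delta rR$ edges. Each shared vertex accounts for one intersecting pair of sets, and each edge for at most two adjacent pairs. So two chosen sets intersect or are adjacent with probability at most $r(4\Delta+1)/R=1/m^2$. Some choice therefore makes the $B_j$ pairwise disjoint and nonadjacent.

Fix all other coordinates. Each $e^{f_i}$ becomes a product $\prod_j\varphi_{ij}(x_{B_j})$. By (∗), $\varphi_{jj}$ and $\varphi_{1j}$ are not proportional. Choose a linear functional on the functions of $x_{B_j}$ that annihilates $\varphi_{jj}$ but not $\varphi_{1j}$. The tensor product of these functionals annihilates every term except the first. Hence $c_1=0$, a contradiction. The resulting tree has depth at most $m^2r^2R=m^4r^3(4\Delta+1)$. ∎

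### A.3 Proof of Proposition 4.2

We need two lemmas. The first says that if a likelihood ratio involves few coordinates, then the differences between mechanisms are concentrated on few coordinates.

**Lemma A.1.** *Let $K_t,K'_t\ge\eta$ be two sequences of conditional distributions on finitely many ordered coordinates. Suppose that $K_t$ and $K'_t$ together depend on at most $p$ earlier coordinates, called the parents of $t$. Put $\ell_t=\log(K_t/K'_t)$, and suppose that $\sum_t\ell_t$ depends on at most $\alpha$ coordinates, where $\alpha\ge1$.*

*Let $\tau_n$ be the sum of all but the $n$ largest norms $\|\ell_t\|_\infty$. Then, for some $\lambda=\lambda(p,\eta)$ and all $n\ge0$,*
$$\tau_n\le\lambda\alpha\log(1/\eta)\left(\frac{\alpha}{\alpha+n}\right)^{1/\lambda}.$$

*Proof.* First fix the parent values of $t$, and let $\delta=\|K_t-K'_t\|_\infty$ at those values. Then $|\ell_t|\le\delta/\eta$. There are at most $1/\eta$ states, so one of them has $K_t-K'_t\ge\eta\delta$, and hence $\ell_t\ge\eta\delta$. With the symmetric argument, this gives
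$$\max\ell_t\ge\eta^2\max|\ell_t|,\qquad\min\ell_t\le-\eta^2\max|\ell_t|,\tag{4}$$
where the extrema range over the states of $t$.

Sort the norms as $a_1\ge a_2\ge\cdots$, padding with zeros, and let $L$ index the $n$ largest. Let $A$ consist of $L$, the parents of its members, and the coordinates on which $\sum_t\ell_t$ depends. Then $|A|\le(p+1)(\alpha+n)$, and $g=\sum_{t\notin L}\ell_t$ depends only on $A$.

Define two laws $\mu^+$ and $\mu^-$ by generating the coordinates in order.

- A coordinate in $A$ is uniform and independent of the past under both laws.
- Under $\mu^+$, any other coordinate is drawn from $K_t$ with probability $1/2$. Otherwise it is chosen to maximize $\ell_t$.
- Under $\mu^-$, any other coordinate is drawn from $K'_t$ with probability $1/2$. Otherwise it is chosen to minimize $\ell_t$.

Both laws are uniform on $A$, so $\mathbb E^+g=\mathbb E^-g$. Under both, every parent configuration has probability at least $(\eta/2)^p$. Nonnegativity of relative entropy gives $\sum K_t\ell_t\ge0\ge\sum K'_t\ell_t$ for every parent configuration. Together with (4), this yields
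$$\mathbb E^+\ell_t-\mathbb E^-\ell_t\ge\kappa\|\ell_t\|_\infty\quad\text{for }t\notin A,\qquad\kappa=\eta^2(\eta/2)^p.$$
For $t\in A\setminus L$, the same difference is at least $-2a_{n+1}$. Summing over $t\notin L$ gives
$$\kappa\sum_{t\notin A}\|\ell_t\|_\infty\le2|A|\,a_{n+1}.$$
Consequently $\tau_n\le\lambda(\alpha+n)a_{n+1}$, with $\lambda=(1+2/\kappa)(p+1)$. Taking $n=0$ gives $\tau_0\le\lambda\alpha\log(1/\eta)$. For every $n$,
$$\tau_{n+1}=\tau_n-a_{n+1}\le\tau_n\Big(1-\frac1{\lambda(\alpha+n)}\Big).$$
Iterate, using $\sum_{i<n}(\alpha+i)^{-1}\ge\log((\alpha+n)/\alpha)$. ∎

The second lemma is a form of the representative-family argument of Monien (1985). Two partial assignments are *compatible* if they agree wherever both are defined.

**Lemma A.2.** *Let $Z$ be a family of partial assignments, each fixing at most $N$ coordinates with at most $q$ states each. There is $Z^*\subseteq Z$ of size at most $(qN+1)^p$ such that any assignment of at most $p$ coordinates that is compatible with a member of $Z$ is compatible with a member of $Z^*$.*

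*Proof.* Assume $Z$ is nonempty and keep any $z\in Z$. This suffices for $p=0$. For $p\ge1$, consider each coordinate $t$ fixed by $z$ and each state $s$ of $t$. Among the members compatible with $x_t=s$, keep representatives for $p-1$, by induction. An assignment that conflicts with $z$ contains some such $x_t=s$, and the corresponding representatives handle its other coordinates. The total size is at most $1+qN(qN+1)^{p-1}\le(qN+1)^p$. ∎

*Proof of Proposition 4.2.* Apply Theorem 4.1 to $\Pr-\Pr'=0$, with exponents $\log\Pr^i$ and parameters $m=2k$, $r=d+1$ and $q=\lfloor1/\eta\rfloor$. In the sparse case, the union of the two moral graphs is $2\Delta$-sparse. We obtain a tree of depth at most $N$, where we may assume $N\ge2k$.

For each $\mathbf v$, group together the classes whose likelihoods are proportional on the leaf containing $\mathbf v$. Formal cancellation gives (a).

Let $Z_{ij}$ be the set of leaves, viewed as partial assignments, at which $i$ and $j$ are grouped together. Put $\ell_t=\log(K^i_t/K^j_t)$, which depends on tier $t$ and at most $2d$ parent tiers. Fix $z\in Z_{ij}$ and substitute its values into all mechanisms. Write $\|\ell_t\|_z$ for the resulting maximum norm.

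The sum of all the $\ell_t$ is constant on this leaf. Hence the sum over unfixed tiers depends only on the parents of the fixed tiers, of which there are at most $2dN$. Lemma A.1 applies to the unfixed tiers with $p=2d$ and $\alpha=2dN+1$. Its case $n=0$ proves (b), since each fixed tier contributes at most $\log(1/\eta)$.

For (c), use Lemma A.2 to choose representatives $Z^*_{ij}$ for $p=2d$. Their number is at most $F=(qN+1)^{2d}$. Choose the least $n$ that makes the bound in Lemma A.1 at most $\varepsilon/F$. For each pair $i,j$ and each $z\in Z^*_{ij}$, put into $J$ the tiers fixed by $z$ and the $n$ unfixed tiers with largest $\|\ell_t\|_z$. Then
$$|J|\le4k^2F(N+n)\le(N/\varepsilon)^b$$
for a suitable $b=b(d,\eta)$.

Suppose $i,j$ are grouped together at $\mathbf v$, and let $t\notin J$. The values that $\mathbf v$ gives to the parents of $t$ are compatible with a member of $Z_{ij}$, namely the leaf of $\mathbf v$. They are therefore compatible with some $z\in Z^*_{ij}$. Since $z$ does not fix $t$, we have $\delta^{ij}_t(\mathbf v)\le\|\ell_t\|_z$. Thus
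$$\sum_{t\notin J}\delta_t^{ij}(\mathbf v)\le\sum_{z\in Z^*_{ij}}\sum_{t\notin J}\|\ell_t\|_z\le\varepsilon.\qquad∎$$

### A.4 Proof of Theorem 3.1

For a shared query, (1) holds in both models with the same functions $w_t$. Fix $\mathbf v$ agreeing with $\mathbf x$, since other states contribute zero. Let $W^i(\mathbf v)$ be the product of weights for class $i$. Lemma 2.2(b) and the inequality $|K-K'|\le|\log K-\log K'|$ give
$$|\log W^i(\mathbf v)-\log W^j(\mathbf v)|\le\Lambda\sum_{t\in\Gamma(\mathbf X)}\delta^{ij}_t(\mathbf v).$$

Suppose the right side is at most $\delta$ for all $i,j$ in one group. By Proposition 4.2(a), this group has the same unweighted mass in both models. Its contributions to (1) in the two models are therefore within a factor $e^\delta$ of each other. Summing over groups and states preserves this factor.

Proposition 4.2(b) now gives (i). Proposition 4.2(c), applied with $\varepsilon/\Lambda$, gives (ii). In both cases $\Lambda$ is absorbed by increasing $b$. ∎

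### A.5 Proof of Proposition 3.2

All variables take values $\pm1$.

(a) Let each tier be one variable. Let $M'$ be the one-class Markov chain with $V_1$ uniform and $\mathbb E[V_{t+1}\mid V_t]=V_t/2$. Let $M$ have two equally likely classes
$$\Pr{}^\pm(\mathbf v)=\Pr(\mathbf v)(1\pm v_T/2).$$
Put $h_0^\pm=1$ and $h_t^\pm=1\pm2^{t-T-1}v_t$. Each class is a Markov chain whose transitions are those of $M'$ multiplied by $h_t^\pm/h^\pm_{t-1}$. These transitions are at least $1/12$.

Let $\beta=2^{t-T}$. Under $do(V_t=1)$, the mean of $V_T$ is $\beta$ in $M'$. In $M$ it is
$$\frac12\left(\frac{\beta+1/2}{1+\beta/2}+\frac{\beta-1/2}{1-\beta/2}\right)=\frac{3\beta}{4-\beta^2},$$
which differs from $\beta$ for every $t<T$.

(b) Use tiers $X_j\to Y_j$ for $j\le\lfloor k/2\rfloor$. The model $M$ has equally likely classes $(j,\pm)$, in which $X_j$ and $Y_j$ are independent with common mean $\pm1/2$. The model $M'$ has equally likely classes $j$, in which $X_j$ is uniform and $\mathbb E[Y_j\mid X_j]=X_j/4$. In each class, the other pairs are uniform.

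For each $j$, append many marker tiers, independent within each class. They have mean $1/2$ in the classes with index $j$ and mean $-1/2$ otherwise. The two observational distributions coincide.

Under $do(X_j=1)$, consider the outcome that $Y_j=1$, the markers of $j$ equal $1$, and all other markers equal $-1$. As the number of markers grows, the classes with index $j$ dominate this outcome. The ratio of its probabilities in the two models tends to $(5/8)/(1/2)=5/4>e^{1/5}$. Hence $J$ contains every such $j$. ∎

### A.6 Proof of Theorem 3.3

**Upper bound.** For these queries, $\mathbf D^t=\mathbf V^t\setminus\mathbf X^t$ in every treated tier. The criterion and the construction in A.1 work tier by tier, so (1) holds for every $S$ with weights that do not depend on $S$.

Put $\rho=s/T$. We may assume $\rho\le1/2$, since otherwise $\gamma(s)\ge1/2$. Abbreviate the weights of class $u$ by $w_t^u$, and those of the estimate by $\hat w_t$. The two probability laws
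$$\pi_u\Pr{}^u(\mathbf v)\prod_{t\in S}w^u_t\qquad\text{and}\qquad\pi_u\Pr{}^u(\mathbf v)\prod_{t\in S}\hat w_t$$
on $(u,\mathbf v)$ have marginals $\Pr_S$ and $\widehat{\Pr}_S$. Their Hellinger affinity is $A_S=\mathbb E\prod_{t\in S}g_t$, where $g_t=\sqrt{w_t^U\hat w_t}$ and $\mathbb E$ refers to the observational law of $(U,\mathbf V)$. Therefore $\mathrm{TV}(\Pr_S,\widehat{\Pr}_S)^2\le2(1-A_S)$.

Lemma 2.2(a) gives $\mathbb Ew^U_t=\mathbb E\hat w_t=1$, and both weights lie in $[0,1/\eta]$. By Lemma 2.2(b) and Pinsker's inequality,
$$1-\mathbb Eg_t=\tfrac12\mathbb E\Big(\sqrt{w^U_t}-\sqrt{\hat w_t}\Big)^2\le C\,I(U;\mathbf V^t\mid\mathbf V^{<t}),$$
where $C$ depends only on $\eta$. These mutual informations sum to at most $\log k$.

Now use Jensen's inequality and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$:
$$\mathbb E_SA_S=\mathbb E\prod_t\big(1+\rho(g_t-1)\big)\ge\exp\Big(\sum_t\mathbb E\log\big(1+\rho(g_t-1)\big)\Big)\ge\exp\big(-C\rho\log k-\rho^2T/\eta^2\big).$$
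Thus $\mathbb E_S\mathrm{TV}^2\le2Cs(\log k)/T+2s^2/(\eta^2T)$, which proves (i).

**Lower bound: the models.** Tier $t$ contains $X_t,Y_t\in\{\pm1\}$, and its treatment is $X_t=1$. The graph is the complete DAG in the order $X_1,Y_1,X_2,\dots$. Let $B=\min\{T,\lfloor\log_2k\rfloor\}$. Divide the tiers into $B$ consecutive nonempty blocks of length at most $L=\lceil T/B\rceil$, and put $\sigma=(32L)^{-1/2}$.

In $M$, the class $U$ is uniform on $\{\pm1\}^B$, and all variables are independent given $U$. In block $j$, each $X_t$ has mean $\sigma U_j$. The last $Y$ of the block, which we call $Z_j$, has mean $U_j/2$. All other $Y_t$ are uniform. Let $M'$ be the one-class model with the same observational distribution. Both models are $1/16$-positive.

Treat a set $A$ of tiers, of which $n_j$ lie in block $j$. In $M$, the $Z_j$ remain independent and uniform. In $M'$ they are independent with some means $\mu_j$, which we now bound from below.

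**Lower bound: one block.** Let $m$ be the observational posterior mean of $U_j$, evaluated at the values of $X$ generated so far. Then $m=\tanh(\operatorname{artanh}(\sigma)\sum X_t)$, and a new value $x$ changes it by
$$\frac{\sigma x(1-m^2)}{1+\sigma xm}.$$
At untreated tiers of $M'$, this increment has conditional mean zero and magnitude at most $2\sigma$. At treated tiers, it lies between $\sigma(1-m^2)/2$ and $2\sigma$.

If $n_j\le\sqrt L$, then $\mathbb Em^2\le8\sigma^2L+8\sigma^2n_j^2\le1/2$ throughout the block. Each treatment then raises $\mathbb Em$ by at least $\sigma/4$. The mean $\mu_j$ is half the final value of $\mathbb Em$.

Additional treatments cannot lower $\mu_j$. Indeed, two running sums have the same parity, and can be coupled to take the same step whenever they meet and neither is treated. So in all cases
$$\mu_j\ge\frac\sigma8\min\{n_j,\lfloor\sqrt L\rfloor\}.$$

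If some $n_j\ge\lfloor\sqrt L\rfloor$, then $\|\mu\|_2$ is at least an absolute constant. Otherwise use $\sum_jn_j^2\ge\max\{|A|,|A|^2/B\}$ and $L\le2T/B$. In either case, $\|\mu\|_2\ge c_0\gamma(|A|)$ for an absolute constant $c_0>0$.

**Lower bound: total variation.** We show that $\mathrm{TV}\ge\min\{1,\|\mu\|_2\}/20$; see Kontorovich (2025) for a general inequality of this form. Replacing each $Z_j$ by a fair coin with a suitable probability preserves the uniform law and cannot increase TV. So we may assume $0<\|\mu\|_2\le1$.

Put $a_j=\mu_j/(2\|\mu\|_2)$. In $M'$,
$$\mathbb E\,e^{i\sum_ja_jZ_j}=\prod_j(\cos a_j+i\mu_j\sin a_j).$$
The modulus is at least $\prod_j\cos a_j\ge7/8$. The argument $\sum_j\arctan(\mu_j\tan a_j)$ lies between $\|\mu\|_2/4$ and $\|\mu\|_2$. Hence $\sin(\sum_ja_jZ_j)$ has mean at least $\|\mu\|_2/10$ in $M'$. Its mean in $M$ is zero, which gives the stated bound on TV.

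This proves the assertion for every $A$. Finally, the Paley–Zygmund inequality shows that $|S|\ge s/2$ with probability at least $1/8$, and $\gamma(s/2)\ge\gamma(s)/2$. This gives the bound in expectation. ∎
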